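\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Note On Estimating the Spectral Norm in Few Rounds:\\
What a Second Random Start Buys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many adaptive rounds of $b$ exact matrix-vector products
are needed, in the worst case, to estimate the squared spectral norm of a
matrix of effective rank at most $\rho$ to a fixed relative error
$\epsilon$. For $b\ge2$, small constant failure probability and
$\rho/b\to\infty$, the answer is
$(1+o(1))\ln(\rho/b)/(4\artanh\sqrt\epsilon)$. An estimator that never
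exceeds the true norm, such as the power method or block Lanczos, needs
asymptotically at least twice as many. We also obtain the whole trade-off
between the number of rounds and the probability of overestimating.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times d}$, $n\ge d$, be a non-zero matrix whose effective
rank $\norm{A}_F^2/\norm{A}^2$ is at most a known number $\rho\le d$; the
choice $\rho=d$ imposes no restriction. We wish to estimate the spectral
norm $\norm{A}$ in few \emph{rounds}. In a round of width $b$, an algorithm
chooses at most $b$ vectors, using its random bits and all earlier answers,
and learns their exact products with $A$ or with $A\tp$. One power iteration
is two rounds. Rounds are the relevant cost when fetching $A$ is expensive,
or when products can be done in parallel. We ask whether several random
starts can shorten the iteration, besides making it more reliable. We show
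that a second start already halves its worst-case length relative to
Lanczos, provided that one tolerates a tiny probability of overestimating.

\citet{kw} showed that about $\ln d/(2\sqrt\epsilon)$ rounds of the Lanczos
method estimate $\norm{A}^2$ to relative error $\epsilon$, and \citet{mi}
gave an elementary analysis of the power method from one start and combined
it with row sampling. \citet{woolfe} used several starts to reduce the
failure probability. \citet{tropp} analyzed block Lanczos in terms of the
effective rank; in his gap-free bound the width improves the failure
probability, but not the leading term in the number of rounds. Lower bounds
that are logarithmic in $d$ are known for finding a leading vector
\citep{ser,bn}, and \citet{lw} gave tight bounds for a single non-adaptive
linear sketch. We improve on the number of rounds of block Lanczos, and we
prove a lower bound, for all adaptive algorithms, that matches ours in the
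leading constant.

It is useful to treat the two kinds of error separately. For
$0<\epsilon<1$ and $2\le L\le\infty$, an \emph{$(\epsilon,L)$-estimator}
outputs a number $\tilde\sigma^2$ such that, for every $A$ as above,
$$
\Prob\big[\tilde\sigma^2>\norm{A}^2\big]\le e^{-L},
\qquad
\Prob\big[\tilde\sigma^2<(1-\epsilon)\norm{A}^2\big]\le\tfrac14 .
$$
(A guarantee of the form $1\pm\epsilon$ is brought to this form by
rescaling.) Our bounds involve two parameters,
$$
\gamma=\artanh\sqrt\epsilon,
\qquad
\Lambda=\ln\left(\frac{\rho\cdot\min\{\rho,\,b+L\}}{b^2}\right).
$$
Note that $\cosh^2\gamma=1/(1-\epsilon)$, and that
$\gamma\sim\sqrt\epsilon$ for small $\epsilon$. Throughout, $C$ and $c$ are
positive absolute constants whose values may change.

\begin{theorem}\label{thm:rounds}
For $2\le b\le\rho$, the least number $q^*$ of rounds of width $b$ in which
an $(\epsilon,L)$-estimator can be computed satisfies
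$$
\left|q^*-\frac{\Lambda}{4\gamma}\right|
\le 2+\frac{C}{\gamma}\ln\left(2+\frac{1+\Lambda}{\gamma}\right).
$$
\end{theorem}

Suppose that $\rho/b\to\infty$, with $\epsilon$ bounded away from $1$ and
$\ln(1/\epsilon)=o(\ln(\rho/b))$. The error term is then of lower order,
and the two ends of the range of $L$ give
$$
q^*\sim\frac{\ln(\rho/b)}{4\gamma}\quad\text{for }L=O(b),
\qquad\qquad
q^*\sim\frac{\ln(\rho/b)}{2\gamma}\quad\text{for }L\ge\rho .
$$
The power method and block Lanczos never overestimate, so the second bound
applies to them. It also applies to finding, with probability $3/4$, a unit
vector $x$ with $\norm{Ax}^2\ge(1-\epsilon)\norm{A}^2$, because one more
round computes $\norm{Ax}^2$. Thus the norm can be estimated in half the
rounds that any algorithm needs to find a vector which nearly attains it.
Width $2$ achieves this, even if overestimates must have probability
$\exp(-\rho^{o(1)})$, and no width $\rho^{o(1)}$ has a better leading term.
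We also have a statement for every number of rounds, however small.

\begin{theorem}\label{thm:factor}
Let $2\le b\le\rho$ and $q\ge1$. Let $\alpha^*$ be the infimum of the
approximation factor $(1-\epsilon)^{-1/2}$ over $(\epsilon,L)$-estimators
using $q$ rounds of width $b$. Then $\alpha^*\ge c\,e^{\Lambda/(4q)}$, and
if $L\le\rho$ then $\alpha^*\le C\,e^{\Lambda/(4q)}$.
\end{theorem}

So the best factor is $\Theta((\rho/b)^{1/(4q)})$ for $L=2$, whereas block
Lanczos has worst-case factor $\Omega((\rho/b)^{1/(2q)})$. The saving is in
rounds: with $b=2$ we use as many products, to leading order, as Lanczos
from one start. The lower bounds concern access through products only, and
do not cover algorithms that are also given the row norms. The next section
gives the algorithm, and Section~\ref{section:lower} gives the lower bound.

\section{Estimating the Norm from Two Starts}
\label{section:upper}

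Let $B=A\tp A$, let $x,y$ be independent standard Gaussian vectors, and let
$p$ be a polynomial bounded by $1$ on the spectrum of $B$. Then
$x\tp p(B)x$ can be of order $d$, but $x\tp p(B)y$ has mean zero and is of
order at most $\sqrt d$. An additional, outlying eigenvalue contributes
comparably to both. To show up in the second, it has to be amplified only
to $\sqrt d$, and this takes half the degree. Cross terms between
independent probes are familiar from Schatten norm estimation
\citep{lnw,kv}, including with several passes \citep{bck}. We combine them
with a Chebyshev filter.

Let $T_m$ be the Chebyshev polynomial of degree $m$, and let
$$
p(x)=\sqrt x\;T_{2q-1}(\sqrt x)=\sum_{j=1}^qp_jx^j .
$$
From $|T_{2q-1}(\sin\phi)|=|\sin((2q-1)\phi)|$ and
$T_m(\cosh\gamma)=\cosh(m\gamma)$, we have
\begin{gather}
|p(x)|\le\min\{\sqrt x,\ 2qx\}\qquad(0\le x\le1),\label{eq:small}\\
p(\cosh^2\gamma)=\cosh\gamma\,\cosh((2q-1)\gamma)
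\ge\max\left\{\tfrac12\cosh(2q\gamma),\
\cosh^2\gamma\,\cosh((2q-2)\gamma)\right\}.\label{eq:large}
\end{gather}
Put $h=\lfloor b/2\rfloor\ge b/3$. Given a threshold $\theta(s)$, the
algorithm is as follows.
\begin{center}
\begin{algorithmic}[1]
\STATE Draw independent standard Gaussian matrices $X_0,Y_0\in\R^{d\times h}$.
\STATE In round $j=1,\ldots,q$, obtain $[X_j,Y_j]$ by multiplying
$[X_{j-1},Y_{j-1}]$ by $A$ if $j$ is odd, and by $A\tp$ if $j$ is even.
\STATE With $F(s)=\sum_{j=1}^qp_js^{-j}X_j\tp Y_j$, output
$\tilde\sigma^2=\sup\{s>0:\norm{F(s)}>\theta(s)\}$, or $0$ if this set is
empty.
\end{algorithmic}
\end{center}
Since $X_j\tp Y_j=X_0\tp B^jY_0$, we have $F(s)=X_0\tp p(B/s)Y_0$. We use
one of two thresholds:
$$
\theta_L=2(\sqrt\rho+\sqrt h+\tau)(2\sqrt h+\tau),\quad
\tau=\sqrt{2L+2\ln(3q^2)};
\qquad
\theta_\infty(s)=\frac{2q\norm{X_1}\norm{Y_1}}{s}.
$$
Neither depends on $\epsilon$. For $b=2$, step 3 amounts to finding the
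real roots of two scalar polynomials of degree at most $q$. The analysis
needs three standard facts.

\begin{lemma}\label{lemma:gauss}
Let $X\in\R^{m\times h}$ be standard Gaussian, let $M$ be a fixed matrix
with $m$ columns, and let $r\ge0$.
\begin{enumerate}
\item[(i)] $\Prob[\norm{MX}>\norm{M}_F+\norm{M}(\sqrt h+r)]\le e^{-r^2/2}$
\citep[Propositions 10.1 and 10.3]{hmt}.
\item[(ii)] If $m\ge h$, then
$\Prob[\sigma_{\min}(X)<\sqrt m-\sqrt h-r]\le e^{-r^2/2}$
\citep[Theorem II.13]{ds}.
\item[(iii)] For $0<u<1$, $\Prob[\chi^2_h\le uh]\le(eu)^{h/2}$
(the Chernoff bound).
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:upper}
Let $2\le b\le\rho$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] For $2\le L\le\rho$, the threshold $\theta_L$ gives
$\Prob[\tilde\sigma^2>\norm{A}^2]\le e^{-L}$. It gives
$\Prob[\tilde\sigma^2<(1-\epsilon)\norm{A}^2]\le\delta$ provided that
$$
\cosh(2q\gamma)\ge C\delta^{-6/b}\ln(2q)\,e^{\Lambda/2}.
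$$
\item[(b)] The threshold $\theta_\infty$ gives an
$(\epsilon,\infty)$-estimator provided that
$\cosh((2q-2)\gamma)\ge Cq\rho/b$.
\end{enumerate}
\end{lemma}

The upper bound in Theorem~\ref{thm:factor} follows from (a) with
$\delta=1/4$, because $\cosh(2q\gamma)\ge(\cosh\gamma)^{2q}$ and
$(C\ln(2q))^{1/(2q)}$ is bounded. For Theorem~\ref{thm:rounds}, use (a) if
$L\le\rho$ and (b) otherwise. In both cases it is enough to have
$\cosh((2q-2)\gamma)\ge Cqe^{\Lambda/2}$. Let
$$
E=\ln\left(2+\frac{1+\Lambda}{\gamma}\right),
\qquad
q=1+\left\lceil\frac{\Lambda/2+C_1E}{2\gamma}\right\rceil,
$$
with $C_1\ge1$. Then $q\le2C_1e^{2E}$ and
$\cosh((2q-2)\gamma)\ge\frac12e^{C_1E}e^{\Lambda/2}$. As $E\ge\ln2$, a large
enough absolute constant $C_1$ meets the requirement, which gives the upper
bound on $q^*$.

\begin{proof}[Proof of Lemma~\ref{lemma:upper}]
Write $X=X_0$, $Y=Y_0$ and $\lambda=\norm{A}^2$.

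We first bound $\norm{F(s)}$ from below at $s_0=(1-\epsilon)\lambda$. Let
$P=p(B/s_0)$, and let $v$ be a top unit eigenvector of $B$, so that
$Pv=p(\cosh^2\gamma)v$. With $w=X\tp v/\norm{X\tp v}$, we have
$\norm{PXw}\ge|v\tp PXw|=p(\cosh^2\gamma)\norm{X\tp v}$. Therefore
$$
\norm{F(s_0)}\ge\norm{Y\tp PXw}
\ge p(\cosh^2\gamma)\cdot\norm{X\tp v}\cdot
\frac{\norm{Y\tp PXw}}{\norm{PXw}}.
$$
The square of each of the last two factors is $\chi^2_h$; for the last one,
condition on $X$. By Lemma~\ref{lemma:gauss}(iii) with
$u=(\delta/2)^{2/h}/e$, with probability at least $1-\delta$,
\begin{equation}\label{eq:signal}
\norm{F(s_0)}>p(\cosh^2\gamma)\,uh\ge c\,\delta^{6/b}\,b\;p(\cosh^2\gamma).
\end{equation}
Whenever $\norm{F(s_0)}>\theta(s_0)$, the output is at least $s_0$.

(a) Since $b,L\le\rho$ and $\tau^2\le CL\ln(2q)$,
$$
\theta_L\le C\ln(2q)\sqrt{\rho(b+L)}\le C\ln(2q)\,b\,e^{\Lambda/2}.
$$
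Together with \eqref{eq:large} and \eqref{eq:signal}, this proves the second
claim.

For the first claim, we show that $\norm{F(s)}\le\theta_L$ for all
$s\ge\lambda$ with probability at least $1-e^{-L}$. Consider
$\Phi(z)=X\tp p(zB/\lambda)Y$ for $0\le z\le1$, a matrix polynomial of
degree at most $q$, and the $2q^2$ points $z_i=(i-\frac12)/(2q^2)$. Every
$z\in[0,1]$ is within $1/(4q^2)$ of some $z_i$. By Markov's inequality for
polynomials, a real polynomial $f$ of degree at most $q$ has
$\max|f'|\le2q^2\max|f|$ on $[0,1]$, and hence
$\max|f|\le2\max_i|f(z_i)|$. Applying this to $x\tp\Phi(z)y$ for unit
vectors $x,y$ gives
$$
\sup_{s\ge\lambda}\norm{F(s)}\le\max_{0\le z\le1}\norm{\Phi(z)}
\le2\max_i\norm{\Phi(z_i)}.
$$
Let $P_i=p(z_iB/\lambda)$. By \eqref{eq:small}, $P_i^2\preceq B/\lambda$, so
$\norm{P_iX}\le\norm{AX}/\norm{A}$. Choose $Q_i\in\R^{d\times h}$, depending
only on $X$, with orthonormal columns whose span contains the range of
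$P_iX$. Then
$$
\norm{\Phi(z_i)}\le\frac{\norm{AX}}{\norm{A}}\cdot\norm{Q_i\tp Y}.
$$
By Lemma~\ref{lemma:gauss}(i), the first factor is at most
$\sqrt\rho+\sqrt h+\tau$, and the second is at most $2\sqrt h+\tau$ for
every $i$, except with probability $(1+2q^2)e^{-\tau^2/2}\le e^{-L}$.

(b) Let $\bar p(x)=p(x)/x$. Then
$F(s)=s^{-1}X_1\tp\bar p(AA\tp/s)Y_1$, so \eqref{eq:small} gives
$\norm{F(s)}\le\theta_\infty(s)$ for all $s\ge\lambda$. Thus
$\tilde\sigma^2\le\lambda$ always. By Lemma~\ref{lemma:gauss}(i) with $r=3$,
we have $\theta_\infty(s_0)\le Cq\rho\cosh^2\gamma$ with probability at
least $7/8$. Now apply \eqref{eq:signal} with $\delta=1/8$, and the second
bound in \eqref{eq:large}.
\end{proof}

\section{Bounding the Number of Rounds}
\label{section:lower}

The following bound holds for every randomized, adaptive (measurable)
algorithm, with no limit on its computation or memory.

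\begin{lemma}\label{lemma:lower}
Let $b,q\ge1$ and $bq^2\le10^{-6}\rho$. If an $(\epsilon,L)$-estimator uses
$q$ rounds of width $b$, then
$$
\cosh(2q\gamma)\ge\frac cq\,e^{\Lambda/2}.
$$
\end{lemma}

This gives the remaining halves of both theorems. For
Theorem~\ref{thm:rounds}, we may assume that $q=q^*$ is at most
$\Lambda/(4\gamma)$, so that $q\le e^E$. If $bq^2>10^{-6}\rho$, then
$\Lambda\le2\ln(\rho/b)\le CE$ and there is nothing to prove. Otherwise, the
lemma gives $2q\gamma\ge\Lambda/2-CE$. For Theorem~\ref{thm:factor}, if
$bq^2>10^{-6}\rho$, then $e^{\Lambda/(4q)}\le(10^6q^2)^{1/(2q)}\le C$, while
$\alpha^*\ge1$. Otherwise, use the lemma with
$\cosh(2q\gamma)\le(2\cosh\gamma)^{2q}$.

The proof has two steps. We reduce an adaptive algorithm to a list of
matrix moments, and then we show that an outlying eigenvalue hardly changes
the distribution of these moments. The reduction is the simulation argument
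of \citet{chewi}, also used by \citet{bn} and \citet{dem}. We need the
degree to be governed by the number of rounds rather than the number of
products, so we include a proof.

\begin{lemma}\label{lemma:sim}
Fix an algorithm that uses $q$ rounds of width $b$ on $N\times N$ symmetric
matrices, and let $k=bq$. There is a randomized procedure with the following
property. For every diagonal $D$, when the procedure is given
$$
M_i=G\tp D^iG\quad(0\le i\le2q),\qquad G\in\R^{N\times k}
\text{ standard Gaussian},
$$
its output is distributed as that of the algorithm on $UDU\tp$, where $U$ is
a uniformly random orthogonal matrix.
\end{lemma}

\begin{proof}
We reveal $U$ gradually. We keep orthonormal lists $u_1,u_2,\ldots$ and
$e_1,e_2,\ldots$ of equal length, initially empty. The invariant is that,
given everything revealed so far, $U$ is uniform subject to $Uu_i=e_i$ for
all $i$. A round is handled in two phases.

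First, go through all the queries of the round. If a query is outside the
span of the $e_i$, append its normalized residual $e$. The vector $U\tp e$
is uniform among the unit vectors orthogonal to the $u_i$. We may therefore
generate it by orthonormalizing an unused column of $G$ against the $u_i$,
and we append it to their list. At most $k$ columns are used in all.

Second, write each query as $\sum_ia_ie_i$, using the lists as they stood
at the end of the first phase. Its answer is $Uw$, where
$w=D\sum_ia_iu_i$. If $w$ is outside the span of the current $u_i$, append
its normalized residual $u$. The vector $Uu$ is uniform among the unit
vectors orthogonal to the current $e_i$; generate it with fresh randomness
and append it. The answer is then $\sum_i(u_i\tp w)e_i$.

Each extension preserves the invariant, so the answers have the correct
joint distribution. Represent each $u_i$ and $w$ by its coefficients as a
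combination of the columns of $G,DG,D^2G,\ldots$. By induction, the vectors
present after the first phase of round $r$ use powers of $D$ up to $r-1$,
and those formed in the second phase use powers up to $r$. To update the
coefficients and form the answers, we only need inner products between such
vectors, and these are determined by $M_0,\ldots,M_{2q}$. (On inputs for
which these operations are undefined, let the procedure output $0$.)
\end{proof}

Our hard spectrum consists of Chebyshev nodes and one outlier, as in
\citet{bn}, and we compare Wishart matrices at the nodes, as in
\citet{chewi}. To obtain the dependence on $b$ and $L$, we express the
outlier as a rank-one shift of every Wishart matrix in one common random
direction, and compute a truncated second moment.

\begin{proof}[Proof of Lemma~\ref{lemma:lower}]
Let $k=bq$ and $K=2\cosh(2q\gamma)$. If $kK>10^{-6}\rho$, the claim holds
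because $e^{\Lambda/2}\le\rho/b$. So assume that $kK\le10^{-6}\rho$.

Define $t>\cosh\gamma$ by $T_{2q}(t)=K$. Let $y_j=\cos(j\pi/2q)$ for
$0\le j\le2q$, and let $\omega_j=\prod_{i\ne j}(t-y_i)/(y_j-y_i)$. By
Lagrange interpolation,
\begin{equation}\label{eq:lagrange}
t^i=\sum_j\omega_jy_j^i\qquad(0\le i\le2q).
\end{equation}
The sign of $\omega_j$ is $(-1)^j=T_{2q}(y_j)$, so $\sum_j|\omega_j|=K$. Set
$$
m_j=\left\lfloor\frac\rho2\left(\frac{|\omega_j|}{K}+\frac1{2q+1}\right)
\right\rfloor,
\qquad N=\sum_jm_j\le\rho,
\qquad\kappa=\sum_j\frac{\omega_j^2}{m_j}.
$$
The number being rounded is at least $\rho/(6q)\ge2$, so
$m_j\ge\rho/(12q)$ and $m_j\ge\rho|\omega_j|/(4K)$. Our assumptions on $kq$
and $kK$ therefore give
\begin{equation}\label{eq:sizes}
m_j\ge10^4k,\qquad 100k|\omega_j|\le\frac{m_j}{16},\qquad
\kappa\le\frac{4K^2}{\rho}.
\end{equation}

Let $D_0$ be diagonal, with $y_j$ repeated $m_j$ times. Obtain $D_1$ from it
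by changing one copy of $y_0=1$ to $t$. The input is $UD_0U\tp$ or
$UD_1U\tp$, padded with zeros to size $n\times d$. Both have rank, and hence
effective rank, at most $\rho$. A product with the input or with its
transpose amounts to one product with the symmetric block, so
Lemma~\ref{lemma:sim} applies. The two norms are $1$ and $t$, and
$(1-\epsilon)t^2>1$. Hence the event $\tilde\sigma^2>1$ has probability at
most $e^{-L}$ for $D_0$, and at least $3/4$ for $D_1$.

For $D_0$, the moments are $M_i=\sum_jy_j^iW_j$, where the $W_j$ are
independent $k\times k$ Wishart matrices with $m_j$ degrees of freedom.
Their densities on the positive definite cone are
\citep[Section 3.2]{muirhead}
$$
f_j(W_j)\propto(\det W_j)^{(m_j-k-1)/2}e^{-\tr W_j/2}.
$$
Write $W=(W_0,\ldots,W_{2q})$ and $f=\prod_jf_j$. Let $\psi(W)\in[0,1]$ be
the probability that the procedure of Lemma~\ref{lemma:sim}, given the
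matrices $\sum_jy_j^iW_j$, outputs a value above $1$. Then
\begin{equation}\label{eq:null}
\int\psi f\le e^{-L}.
\end{equation}
For $D_1$, by \eqref{eq:lagrange}, the moments are
$\sum_jy_j^i(W_j+\omega_jgg\tp)$. Here $g\in\R^k$ is an independent standard
Gaussian vector, and $W_0$ has only $m=m_0-1$ degrees of freedom. We make
three changes to this distribution, each costing at most $0.01$ in
probability.

First, restore the missing degree of freedom. The ratio of the new density
of $W_0$ to the old is $(\det W_0)^{1/2}/\Exp(\det W_0)^{1/2}$. Under the old
law, $\det W_0$ is a product of independent $\chi^2_i$ variables,
$m-k<i\le m$ \citep[Section 3.2]{muirhead}. Also
$(\Exp\chi_i)^2\ge i-1$, since a $1$-Lipschitz function of a standard
Gaussian vector has variance at most $1$. The second moment of the ratio is
thus at most $\prod_ii/(i-1)=m/(m-k)$. So the total variation distance is at
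most $\frac12\sqrt{k/(m-k)}\le0.01$.

Second, discard the event $\norm{g}^2>100k$, whose probability is at most
$0.01$.

Third, discard the event that the shifted tuple lies outside
$$
\mathcal G=\{W:\ W_j\succeq\tfrac12m_jI\text{ for all }j\}.
$$
By Lemma~\ref{lemma:gauss}(ii) with $r=\sqrt{m_j}/10$, the unshifted
matrices all satisfy $W_j\succeq\frac34m_jI$, except with probability
$(2q+1)e^{-50k}\le0.01$. By \eqref{eq:sizes}, the shifts have norm at most
$m_j/16$, so the shifted tuple then lies in $\mathcal G$.

We conclude that
$$
\int_{\mathcal G}\psi\varphi\ge0.72,\qquad\text{where}\quad
\varphi(W)=\Exp_g\Big[\mathbf 1\{\norm{g}^2\le100k\}
\prod_jf_j(W_j-\omega_jgg\tp)\Big].
$$
Let $V=\int_{\mathcal G}\varphi^2/f$. The rest of the argument needs only
the following bounds.

\begin{lemma}\label{lemma:moment}
We have $V\le\exp(16\cdot10^4\kappa k^2)$. If $\kappa k\le1/6400$, then also
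$V\le\sqrt2$.
\end{lemma}

Indeed, $V$ is finite, so Cauchy--Schwarz and \eqref{eq:null} give
$\frac12\le(0.72)^2\le e^{-L}V$. This is impossible for $L=\infty$. For
finite $L\ge2$ it gives $V\ge e^{L/2}>\sqrt2$. The two parts of
Lemma~\ref{lemma:moment} then yield $\kappa k^2\ge cL$ and
$\kappa k^2\ge ck\ge cb$. By \eqref{eq:sizes},
$K^2b^2q^2\ge c\rho(b+L)$, which implies the claim.

It remains to prove Lemma~\ref{lemma:moment}. Expand $\varphi^2$ using
independent copies $g,g'$, both restricted to squared norm at most $100k$.
Put
$$
H_j=\omega_jgg\tp,\qquad H_j'=\omega_jg'(g')\tp,\qquad Z_j=W_j-H_j-H_j'.
$$
For $W\in\mathcal G$, \eqref{eq:sizes} shows that $Z_j$, $Z_j+H_j$ and
$Z_j+H_j'$ are all $\succeq\frac14m_jI$. Hence the three numbers
$$
\xi_j=\omega_jg\tp Z_j^{-1}g,\qquad
\xi_j'=\omega_j(g')\tp Z_j^{-1}g',\qquad
\eta_j=\omega_jg\tp Z_j^{-1}g'
$$
have absolute value at most $1/4$. With $\nu_j=(m_j-k-1)/2$,
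\begin{eqnarray*}
\frac{f_j(W_j-H_j)f_j(W_j-H_j')}{f_j(W_j)\,f_j(Z_j)}
&\overset{(a)}{=}&
\left(\frac{\det(Z_j+H_j')\det(Z_j+H_j)}
{\det(Z_j+H_j+H_j')\det Z_j}\right)^{\nu_j}\\
&\overset{(b)}{=}&
\left(1-\frac{\eta_j^2}{(1+\xi_j)(1+\xi_j')}\right)^{-\nu_j}\\
&\overset{(c)}{\le}&\exp(m_j\eta_j^2).
\end{eqnarray*}
In (a), the traces and the normalizing constants cancel. For (b), the matrix
determinant lemma shows that adding $H_j$, $H_j'$ or both to $Z_j$
multiplies the determinant by $1+\xi_j$, $1+\xi_j'$ or
$(1+\xi_j)(1+\xi_j')-\eta_j^2$, respectively. For (c), the fraction is at
most $16\eta_j^2/9\le1/9$, we have $-\ln(1-x)\le9x/8$ on $[0,1/9]$, and
$2\nu_j\le m_j$.

Now change variables from $W$ to $Z$, and enlarge the domain to
$\mathcal G'=\{Z:Z_j\succeq\frac14m_jI\text{ for all }j\}$, which does not
depend on $g$ or $g'$. On $\mathcal G'$, the matrices
$R_j=\frac14m_jZ_j^{-1}$ have norm at most $1$, and
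$$
V\le\int_{\mathcal G'}f(Z)\;\Exp_{g,g'}\left[
\mathbf 1\{\norm{g}^2,\norm{g'}^2\le100k\}
\exp\Big(16\sum_j\frac{\omega_j^2}{m_j}(g\tp R_jg')^2\Big)\right]dZ.
$$
The first bound follows from $|g\tp R_jg'|\le100k$. For the second,
convexity bounds the exponential by
$$
\sum_j\frac{\omega_j^2}{\kappa m_j}\exp\big(16\kappa(g\tp R_jg')^2\big),
$$
where the weights sum to $1$. Fix $Z$ and $g$, and drop the restriction on
$g'$. Then $g\tp R_jg'$ is a centered normal variable of variance at most
$100k$. Each exponential therefore has expectation at most
$(1-3200\kappa k)^{-1/2}\le\sqrt2$.
\end{proof}

\end{document}
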